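# How Many Service Providers Fit in a Hotelling Market?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Lotfi and Sarkar model the competition between a mobile network operator (MNO) and a mobile virtual network operator (MVNO) on a Hotelling line. When a third service provider (SP) enters, they switch to a different population of end users (EUs). We ask whether the switch can be avoided: is there one fully covered population in which every two of $N$ SPs, when left alone, face exactly a Hotelling duopoly? If all pairs are equally differentiated, such a population exists if and only if $N\le5$. If the differentiations may vary by a factor $K$, the largest possible $N$ lies between $0.74K^3$ and $(K+1)^3$, and is below $0.78K^3$ for large $K$. We then study entry in these populations. For three equally differentiated SPs of equal quality, the margins that can occur in a symmetric pure equilibrium are exactly those from $1/3$ to $4/3$ of the duopoly margin, and the EUs can lose from entry. Finally, for one explicit population with two MNOs, one MVNO and equal static factors, we determine when the spectrum leasing game has a pure Subgame Perfect Nash Equilibrium (SPNE) with full cooperation.

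**Index Terms**—Service providers, Hotelling model, spectrum leasing, subscriber pricing, random utility, positive definite functions.

## I. Introduction

### A. Motivation and Overview

To judge whether an additional operator helps the EUs, one should compare two markets that contain the same EUs. Spatial models make this difficult. In the base case of Chen, Lotfi and Sarkar [1], an MNO and an MVNO sit at the ends of a line. To add a second MNO, the authors place the SPs on a circle. The circle does not reduce to the line when one SP leaves, and they modify their base case before making the comparison. They also suggest placements in higher dimensions, so that each SP can compete with all the others.

This raises a prior question. *Is there any placement of $N$ SPs and their EUs that becomes the base case whenever only two of the SPs operate?* We call such a population consistent. We allow any space, any distribution of EUs and any transport costs.

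In a consistent population, entry changes the set of available plans and leaves tastes unchanged. We can therefore also ask which conclusions about entry follow from the duopoly model, and which depend on how it is extended.

### B. Contribution

First, we consider equally differentiated SPs (Section II). We construct a consistent population for five SPs and prove that none exists for six. In our population, three, four or five SPs of equal quality have a pure pricing equilibrium in closed form.

Second, we consider three equally differentiated SPs (Section III). For equal qualities, we find the exact range of symmetric equilibrium margins over all consistent populations. In these equilibria entry always lowers the revenue of each SP, but it can raise margins by a third and harm the EUs. We then give a consistent replacement for the circle of [1]. With equal static factors, its leasing game has a pure SPNE with full cooperation exactly when the ratio of the leasing fee to the acquisition fee is at most a constant between 10 and 11. The corresponding constant in the base case is 8.

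Finally, we let the differentiation vary across pairs by a factor $K$ (Section IV). The number of SPs can then be of order $K^3$, and no larger. Placing the EUs on an ordinary sphere and the SPs at the points of a dense lattice is asymptotically within 6% of optimal. Higher dimensions thus add little room.

### C. Relation with the Work of Chen, Lotfi and Sarkar

We keep the base case, the quadratic spectrum fees and the four stages of [1]. Their 3-player analysis finds full cooperation at every leasing fee above the acquisition fee, together with lower access fees and lower payoffs. It treats the common choices of the two MNOs as single decision variables. We use a different population and let each MNO deviate alone. Our results show how far their conclusions carry over when the EUs are held fixed.

### D. Positioning vis-a-vis the State-of-the-Art

The usual extensions of the Hotelling line are not consistent. On Salop's circle [2], two SPs that are not antipodal have a constant difference of distances along an arc, so their duopoly demand jumps. In the pyramid and spokes models [3], [4], each pair competes for its own part of the population. In the Perloff–Salop model [5], tastes are independent and identically distributed, so their differences have a nonnegative characteristic function and cannot be uniform.

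Jaffe and Weyl [6] and Armstrong and Vickers [7] ask when a complete demand system, in particular a linear one, arises from discrete choice. The idea of obtaining linear demand from a lower-dimensional population, which we use in Section III-B, appears in [7]. We prescribe only the duopoly demands, and to our knowledge this extension problem has not been studied. Entry is known to raise prices in other models [8], [9]. Our contribution there is the exact range compatible with Hotelling duopolies. Reading equilibrium conditions as bounds on a distribution of tastes follows Armstrong and Zhou [10].

The closest mathematical work lies outside this literature. Three uniform variables with a constant sum occur in the Colonel Blotto game, where Archimedes' projection of the sphere is also used [11]. The population in our Theorem 3 is a continuous version of Skolem's pairings [12].

Perfect difference families, which arose in antenna spacing, have blocks of size at most five [13], [14]. Our Theorem 1 is the counterpart for arbitrary joint distributions. Its construction iterates the product construction of that theory [15], and existence for five SPs could also be deduced from known designs. Perfect difference matrices with four rows were recently classified [16], [17]. The upper bound on the number of rows recalled in [17] grows linearly with the number of columns. Our Corollary 1 replaces it by five.

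Our upper bounds use positive definiteness in the manner of Schoenberg [18] and of the linear programming bounds for sphere packing [19]. Packing bounds do not apply directly, because the SPs need not lie in three-dimensional space.

## II. Base Case: Equally Differentiated SPs

We define the model in Section II-A and the pricing game in Section II-B. The results are stated in Section II-C and proved in Section II-D and Appendix A.

### A. Model

In the base case of [1], the MNO SP$_L$ acquires spectrum $I_L$, and the MVNO SP$_F$ leases $I_F\le I_L$. Their spectrum shares are $w_L=1-I_F/I_L$ and $w_F=I_F/I_L$. An EU has a position $x$, uniform on $[0,1]$, and utilities
$$u_L=v^L-p_L-w_Fx,\qquad u_F=v^F-p_F-w_L(1-x).$$
Here $v^i$ is the static factor of SP$_i$ and $p_i$ is its access fee.

Call $v^i+w_i/2$ the *quality* of SP$_i$, and $y_i=v^i+w_i/2-p_i$ its *offer*. Then
$$u_L-u_F=y_L-y_F+(1/2-x).\tag{1}$$

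For $N$ SPs, a *population* is a random vector $X=(X_1,\dots,X_N)$. An EU of type $X$ obtains utility $y_i+X_i$ from SP$_i$. The market is fully covered, so each EU joins the best active SP. We write $n_i$ for the fraction that joins SP$_i$.

**Definition 1.** A population is *consistent*, with *differentiations* $\ell_{ij}>0$, if $X_i-X_j$ is uniform on $[-\ell_{ij},\ell_{ij}]$ for all $i\ne j$.

Equivalently, when only SP$_i$ and SP$_j$ are active, then at all access fees
$$n_i=\frac12+\frac{y_i-y_j}{2\ell_{ij}},\quad\text{truncated to }[0,1].\tag{2}$$
By (1), the base case of [1] is the case $\ell_{ij}=1/2$.

**Remark 1.** Once the spectrum allocation is fixed, every model in which the fee is subtracted from an EU-dependent value has this form. Differences that are uniform on off-center intervals can be centered by moving $\mathbb E(X_i-X_1)$ into $v^i$. Our impossibility results therefore do not depend on the space, the transport costs or the way spectrum affects utility.

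### B. The pricing game

The active SPs choose their access fees simultaneously. SP$_i$ earns revenue $n_i(p_i-c)$, where $c$ is the transaction cost. We call $p_i-c$ its *margin*. All equilibria in this paper are in pure strategies.

By (2), two SPs of equal quality have a Nash Equilibrium (NE) with margin $\ell_{ij}$ and revenue $\ell_{ij}/2$ each. Thus $\ell_{ij}$ is also the duopoly margin.

### C. The outcome

Let $D^{(1)},D^{(2)},\dots$ be independent, uniformly random rearrangements of $(1,1,0,-1,-1)$. For $\ell>0$, the *graded population* is
$$X=2\ell\sum_{k\ge1}5^{-k}D^{(k)}.\tag{3}$$
Each EU judges the SPs on a sequence of attributes of decreasing importance. On each attribute it finds two SPs good, one average and two poor.

**Theorem 1.** *A consistent population with all differentiations equal exists if and only if $N\le5$. More precisely:*

**(1)** *The graded population is consistent, with $\ell_{ij}=\ell$ for all ten pairs.*

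**(2)** *Every consistent population with $N\ge6$ has $\max\ell_{ij}>1.19\min\ell_{ij}$.*

The base case of [1] therefore extends exactly to five SPs and no further. Although (3) has a fractal support, it has simple pricing equilibria.

**Theorem 2.** *In the graded population, let $N\in\{3,4,5\}$ SPs of equal quality be active. The common margin $4\ell/(N(N-1))$ is a NE.*

As the number of SPs grows from two to five, the same EUs pay margins $\ell$, $2\ell/3$, $\ell/3$ and $\ell/5$.

Theorem 1 also has a combinatorial consequence. For odd $v$, a *perfect difference matrix* is an integer matrix with $v$ columns in which the difference of any two rows is a permutation of $-(v-1)/2,\dots,(v-1)/2$. We count rows as in [16]; the convention of [17] omits one row.

**Corollary 1.** *A perfect difference matrix with $v\ge3$ columns has at most five rows.*

### D. Analysis

Write $\operatorname{sinc}x=(\sin x)/x$, with $\operatorname{sinc}0=1$, and put $\ell_{ii}=0$.

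**Lemma 1.** *For every population and every real $\xi$, we have $\sum_{i,j}\mathbb E\cos(\xi(X_i-X_j))\ge0$. For a consistent population, this reads*
$$\sum_{i,j}\operatorname{sinc}(\xi\ell_{ij})\ge0.\tag{4}$$

*Proof.* The first sum equals $\mathbb E\big[(\sum_i\cos\xi X_i)^2+(\sum_i\sin\xi X_i)^2\big]$. If $U$ is uniform on $[-\ell,\ell]$, then $\mathbb E\cos\xi U=\operatorname{sinc}(\xi\ell)$. ∎

**Lemma 2.** *Let $v\ge3$ be odd. Let $D$ be a bounded random vector whose differences $D_i-D_j$, $i\ne j$, are uniform on the integers from $-(v-1)/2$ to $(v-1)/2$. If the $D^{(k)}$ are independent copies of $D$, then $X=2\ell\sum_{k\ge1}v^{-k}D^{(k)}$ is consistent, with all differentiations equal to $\ell$.*

*Proof.* The numbers $e_k=D_i^{(k)}-D_j^{(k)}+(v-1)/2$ are independent uniform digits in base $v$. Hence $\sum_kv^{-k}e_k$ is uniform on $[0,1]$. Moreover $X_i-X_j=2\ell(\sum_kv^{-k}e_k-1/2)$. ∎

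**Proof of Theorem 1.**

**(1)** Consider the twenty ordered pairs of distinct positions in $(1,1,0,-1,-1)$. Each of the differences $-2,-1,0,1,2$ occurs four times. Apply Lemma 2 with $v=5$. For $N<5$, delete coordinates.

**(2)** The function $\sin x+x/5$ is convex on $[\pi,2\pi]$. It is negative at $4.11$ and at $4.9$, since $\sin4.11<-0.823$ and $\sin4.9<-0.982$. Thus $\operatorname{sinc}x<-1/5$ on $[4.11,4.9]$.

Suppose that $\max\ell_{ij}\le1.19\min\ell_{ij}$, both taken over $i\ne j$. Put $\xi=4.11/\min\ell_{ij}$. Every $\xi\ell_{ij}$ with $i\neq j$ then lies in $[4.11,4.9]$. The sum in (4) is less than $N-N(N-1)/5$, which is at most zero for $N\ge6$. This is a contradiction. ∎

**Proof of Corollary 1.** Take $D$ in Lemma 2 to be a uniformly random column, and apply Theorem 1. ∎

**Remark 2.** The obstruction survives small errors in the demand curves. In an arbitrary population, suppose that for each pair the area between its duopoly demand curve and (2), with $\ell_{ij}=\ell$, is at most $\varepsilon$. Integration by parts gives $|\mathbb E\cos(\xi(X_i-X_j))-\operatorname{sinc}(\xi\ell)|\le\xi\varepsilon$. Taking $\xi=4.5/\ell$ in Lemma 1 yields
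$$\varepsilon\ge\frac{2\ell}{9}\Big(0.217-\frac1{N-1}\Big).$$
This is positive for $N\ge6$. It is small, however, and does not exclude useful approximations.

## III. The 3-Player Model

We first consider all consistent populations of three equally differentiated SPs (Section III-A). We then study spectrum leasing in one of them (Sections III-B to III-D). The proofs are in Appendices A and B.

### A. The range of access fees

**Theorem 3.** *Consider three SPs of equal quality and consistent populations with all differentiations equal to $\ell$.*

**(1)** *If a common margin $m$ is a NE, then $\ell/3\le m\le4\ell/3$.*

**(2)** *Every $m$ in this interval is a NE margin for some such population.*

**(3)** *For $m=4\ell/3$, the population can be chosen so that the average utility of the EUs is lower by $23\ell/144$ than in the duopoly of any two of the SPs, with qualities held fixed.*

By (1), each SP earns at most $4\ell/9$, against $\ell/2$ in the duopoly. In symmetric equilibria, the loss of subscription revenue therefore follows from the base case alone.

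The benefit to the EUs does not follow. Two populations can agree in every duopoly at all fees and still have three-SP equilibrium margins that differ by a factor of four. The reason is that duopoly demand counts the EUs who are nearly indifferent between two SPs. It does not reveal whether those two are their best choices or their worst.

### B. Model

Let the EUs be uniform on a circle of circumference $3\ell$. Divide the circle into three arcs of length $\ell$, one for each SP. Let $-X_i$ be the distance along the circle from the EU to arc $i$. We call this the *arc population*. It differs from the circle of [1] in that each SP occupies a fixed arc rather than a point.

The difference $X_i-X_j$ is uniform on $[0,\ell]$ over arc $i$, on $[-\ell,0]$ over arc $j$, and on $[-\ell,\ell]$ over the third arc. The population is therefore consistent. We take $\ell=1/2$, so that it extends the base case of [1], and we take equal static factors.

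Two MNOs and one MVNO play the following game.

- **Stage 1:** The MNOs simultaneously acquire $I_{L_1},I_{L_2}\ge\delta$.
- **Stage 2:** The MVNO leases $I_{F_i}\in[0,I_{L_i}]$ from MNO$_i$, for $i=1,2$.
- **Stage 3:** The three SPs simultaneously choose access fees.
- **Stage 4:** The EUs subscribe.

The spectrum shares are
$$w_{L_i}=\frac{I_{L_i}-I_{F_i}}{I_{L_1}+I_{L_2}},\qquad w_F=\frac{I_{F_1}+I_{F_2}}{I_{L_1}+I_{L_2}}.$$
As in [1], $w_F$ is the *degree of cooperation*, and the payoffs are
$$\pi_{L_i}=n_{L_i}(p_{L_i}-c)+sI_{F_i}^2-\gamma I_{L_i}^2,$$
$$\pi_F=n_F(p_F-c)-s(I_{F_1}^2+I_{F_2}^2).$$
We assume $s>\gamma>0$ and $0<\delta\le3/(10\sqrt s)$.

### C. The SPNE outcome

Define
$$\Psi(u)=5u^2-2u^3-\frac{4u^4(15+18u-16u^2)}{(3-8u^2)^2},\qquad \sigma=\frac{3}{\sup_{0<u<1/2}\Psi(u)}.\tag{5}$$

**Theorem 4.** *In the game of Section III-B:*

**(1)** *Every pricing subgame has a unique NE. For each of the three SPs,*
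$$n_i^*=\frac{1+2w_i}{5},\qquad p_i^*=c+\frac34n_i^*.$$

**(2)** *After every choice in Stage 1, the optimal lease is the unique solution of*
$$I_{F_i}=\min\Big\{I_{L_i},\ \frac{3(1+2w_F)}{50s(I_{L_1}+I_{L_2})}\Big\},\qquad i=1,2.$$

**(3)** *A SPNE with degree of cooperation $1$ exists if and only if $s\le\sigma\gamma$. In it,*
$$I_{L_i}^*=I_{F_i}^*=\frac3{10\sqrt s},\qquad i=1,2.$$

**(4)** *The constant satisfies $10<\sigma<11$.*

When $s>\sigma\gamma$, spectrum is cheap relative to the leasing fee. Either MNO then gains by acquiring much more than the MVNO will lease and competing for the EUs itself. We do not classify the equilibria with partial leasing.

### D. Numerical comparison

We compare this outcome with the unmodified base case for $v^L=v^F$. Put $\rho=\gamma/s$ and $t=I_F/I_L=1/(9sI_L^2-1)\in(0,1]$. The objective in [1, Theorem 1] becomes
$$9\pi_L=(2-t)^2+t(1+t)-\rho(1+1/t).$$
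Its value at $1$ minus its value at $t$ is $(1-t)(\rho-t+2t^2)/t$. Hence full cooperation is optimal exactly when $s\le8\gamma$. (The numerical discussion in [1] places the switch near $s=4\gamma$. A second local maximum appears there, but it is not yet global.)

Numerical evaluation of (5) gives $\sigma\approx10.7$. The outcomes with full cooperation are as follows.

| | One MNO | Two MNOs |
|---|---|---|
| Range of $s/\gamma$ | $(1,8]$ | $(1,\sigma]$ |
| Total spectrum | $\sqrt2/(3\sqrt s)$ | $3/(5\sqrt s)$ |
| Margin of an MNO | $1/3$ | $3/20$ |
| Margin of the MVNO | $2/3$ | $9/20$ |
| Subscription of the MVNO | $2/3$ | $3/5$ |
| Payoff of an MNO | $(3-2\rho)/9$ | $(12-9\rho)/100$ |
| Payoff of the MVNO | $2/9$ | $9/100$ |

For $s\le8\gamma$, the second MNO raises total spectrum and lowers fees and payoffs, in agreement with [1]. It also widens the range of leasing fees that support full cooperation, but the range remains bounded.

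## IV. Generalization: Unequally Differentiated SPs

Some pairs of SPs may be closer substitutes than others. For $K\ge1$, let $N^*(K)$ be the largest number of SPs in a consistent population with $\max\ell_{ij}\le K\min\ell_{ij}$, over $i\ne j$. Theorem 1 gives $N^*(K)=5$ for $1\le K\le1.19$. We prove the following in Appendix C.

**Theorem 5.**

**(1)** *The differentiations of a consistent population are the distances between points of a Euclidean space. Conversely, the distances between any distinct points $a_1,\dots,a_N\in\mathbb R^3$ are the differentiations of a consistent population. For $N\le4$, the Euclidean condition is thus necessary and sufficient.*

**(2)** *For every $K\ge1$,*
$$\frac{\pi}{\sqrt{18}}K^3\le N^*(K)\le(K+1)^3.$$

**(3)** $\limsup_{K\to\infty}N^*(K)/K^3<0.78.$

The construction in (1) has EUs uniform on the unit sphere, SP$_i$ located at $a_i$, and quadratic transport costs. Since $\pi/\sqrt{18}>0.74$, it is asymptotically within 6% of the best possible. It does not give all consistent populations: the five equidistant SPs of Theorem 1 cannot be placed in $\mathbb R^3$.

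By (2), a large consistent market must contain close substitutes. Among $N$ SPs, some pair has a duopoly margin of at most $1/(N^{1/3}-1)$ times the largest duopoly margin.

## V. Conclusions and Future Research Directions

The base case of [1] can hold simultaneously for every pair among five SPs, but not among six. Further SPs require unequal differentiations, whose spread must grow as the cube root of their number. Even for three SPs, the base case does not determine whether entry lowers access fees.

We leave the following questions open.

1. Does $N^*(K)/K^3$ tend to $\pi/\sqrt{18}$, the optimal density of sphere packings in three dimensions?
2. Which Euclidean tables of differentiations can be realized by five SPs?
3. What are the exact ranges of symmetric equilibrium margins for four and five SPs?
4. Does some consistent population of five equally differentiated SPs have a pure pricing equilibrium after every spectrum allocation?

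## Appendix A: Proofs for the Access Fees

Scale so that $\ell=1$. An EU's *favorite* is the active SP with the largest $X_i$. Ties have probability zero.

Let $A(z)$ be the probability that another active SP is within $z$ of the favorite. Let $B(z)$ be the expected number of such SPs. By consistency, for every interval $J\subset[0,1]$,
$$\mathbb E\,\#\{i<j:|X_i-X_j|\in J\}=\binom N2|J|.\tag{6}$$

**Lemma 3.** *With equal qualities, if a common margin $m$ is a NE, then for all $z>0$,*
$$(m+z)(1-A(z))\le m,\qquad(m-z)(1+B(z))\le m.\tag{7}$$
*The converse holds if the law of $X$ is invariant under permutations.*

*Proof.* Let each SP in turn raise its fee by $z$ while the others keep margin $m$. The $N$ resulting subscriptions of the deviating SPs sum to $1-A(z)$. For a cut by $z$, they sum to $1+B(z)$. The revenues without deviation sum to $m$. Adding the equilibrium inequalities gives (7). Under permutation invariance, all the summands are equal. ∎

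With $\lambda=1/m>0$, the conditions become
$$(1+\lambda z)(1-A(z))\le1,\tag{8}$$
$$(1-\lambda z)(1+B(z))\le1.\tag{9}$$
Condition (8) holds wherever $A(z)\ge\lambda z$ or $A(z)=1$. Condition (9) holds wherever $B(z)\le\lambda z$ or $z\ge1/\lambda$.

**Proof of Theorem 2.** Put $\lambda=N(N-1)/4\ge3/2$. Write $X=\frac25D^{(1)}+\frac15X'$, where $X'$ has the law of $X$ and is independent of $D^{(1)}$. Call $D_i^{(1)}$ the grade of SP$_i$. Given the grades, $X_i-X_j$ is uniform on an interval of radius $1/5$ centered at $\frac25(D_i^{(1)}-D_j^{(1)})$.

**Step 1: $z\le1/5$.** Since $N\ge3$, the favorite has grade $1$ or $0$. Another active SP is within $1/5$ of it only if both SPs of grade $1$ are active. This has probability $N(N-1)/20=\lambda/5$, and the gap is then uniform on $[0,1/5]$. Hence $A(z)=B(z)=\lambda z$, and (8) and (9) hold.

**Step 2: larger cuts.** By (6), $B(z)\le\lambda/5+2\lambda(z-1/5)$. For $1/5<z<1/\lambda$, the left side of (9) is at most
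$$(1-\lambda z)(1-\lambda/5+2\lambda z)\le(3-\lambda/5)^2/8<1.$$

**Step 3: larger raises.** If $N=5$, then $A(1/5)=1$. Let $N\in\{3,4\}$. With probability $2/5$, the active SPs include the one of grade $0$ and exactly one of grade $1$. The favorite's lead is then uniform on $[1/5,3/5]$. On this interval, the left side of (8) is therefore at most
$$(1+\lambda z)\big((6-\lambda)/5-z\big).$$
At $z=1/5$, this concave quadratic has value $1-\lambda^2/25<1$ and derivative $-(\lambda^2-4\lambda+5)/5<0$. So (8) holds on $[1/5,3/5]$.

For $3/5\le z\le1$, the left side of (8) is at most $(1+\lambda)(3-\lambda)/5\le4/5$. Finally, $A(1)=1$. ∎

**Proof of Theorem 3.**

**(1)** Taking $z=1$ in the first inequality of (7) gives $m\ge0$. By (6), $A(z)\le3z$, so $(m+z)(1-3z)\le m$. Subtracting $m$, dividing by $z$ and letting $z\downarrow0$ gives $m\ge1/3$.

Only one pair omits the favorite, so (6) gives $B(z)\ge3z-1$ for $z\le1$. In particular, $B(2/3)\ge1$. If $m>2/3$, then (7) yields $2(m-2/3)\le m$. Hence $m\le4/3$.

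**(2)** Let $\lambda=1/m\in[3/4,3]$.

**Step 1: the population.** Put $\alpha=\min(\lambda/3,1/2)$ and $\beta=\lambda/3-\alpha$. Let $a$ be uniform on $[0,1/3]$. Independently, let $h$ take the values
$$-\tfrac12,\quad\tfrac12,\quad-\tfrac56,\quad\tfrac56$$
with probabilities $\alpha$, $\frac12-\alpha$, $\beta$, $\frac12-\beta$. Let $X$ be a uniformly random rearrangement of $(a/2,-a/2,h)$.

With probability $1/3$, the distance $|X_i-X_j|$ equals $a$. Otherwise it equals $|h|\pm a/2$ with a fair sign, which is uniform on $[1/3,1]$. Thus $|X_i-X_j|$ is uniform on $[0,1]$. By permutation invariance, the population is consistent.

If $h<0$, the other two SPs are at distances $a$ and $|h|+a/2$ from the favorite. If $h>0$, the distances are $h-a/2$ and $h+a/2$. Hence $A$ and $B$ are continuous, vanish at zero, and have the following slopes.

| | $(0,\frac13)$ | $(\frac13,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac56)$ | $(\frac56,1)$ |
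|---|---|---|---|---|---|
| $A'$ | $\lambda$ | $3-6\alpha$ | $0$ | $3-6\beta$ | $0$ |
| $B'$ | $\lambda$ | $3-6\alpha$ | $3$ | $3-6\beta$ | $3$ |

Both (8) and (9) hold for $z\le1/3$.

**Step 2: raises.** Let $z\in[1/3,1/2]$. If $\lambda\le1$, then $3-6\alpha\ge\lambda$, so $A(z)\ge\lambda z$. If $\lambda\ge1$, the left side of (8) is at most $(1+\lambda/2)(1-\lambda/3)\le1$.

On $[1/2,2/3]$, the function $A$ equals $A_0=\max(1/2,\lambda/3)$, and $\lambda z\le2A_0$. The left side of (8) is at most $(1+2A_0)(1-A_0)\le1$.

On $[2/3,5/6]$, the left side equals $(1-A_0)(1+\lambda z)(5-6z)$, which is decreasing. Beyond $5/6$, we have $A=1$.

**Step 3: cuts.** Let $\lambda\ge3/2$, so that only $z<2/3$ matters. We have $B(1/3)=B(1/2)=\lambda/3$ and $B(2/3)=\lambda/3+1/2\le2\lambda/3$. By linearity between these points, $B(z)\le\lambda z$.

Let $\lambda\le3/2$, and consider $z<1/\lambda$. Now $\beta=0$ and $B(1/2)=1/2$. For $z\ge1/2$ we have $B(z)\le3z-1$, so the left side of (9) is at most
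$$3z(1-\lambda z)\le\frac3{4\lambda}\le1.$$
On $[1/3,1/2]$ we have $B(z)\le\max(\lambda,1)z$. This suffices if $\lambda\ge1$. If $\lambda<1$, the left side of (9) is at most $(1-3z/4)(1+z)$, which is at most $1$ for $z\ge1/3$.

Lemma 3 completes the proof of (2).

**(3)** For $m=4/3$ we have $\alpha=1/4$ and $\beta=0$. The expected lead of the favorite over the second choice is
$$\frac14\cdot\frac16+\frac14\cdot\frac5{12}+\frac12\cdot\frac34=\frac{25}{48}.$$
By permutation invariance, the entrant raises $\mathbb E\max_iX_i$ by a third of this, which is $25/144$. The fee rises by $1/3=48/144$. ∎

## Appendix B: Proof of Theorem 4

We use backward induction. In Stages 4 and 3, we label the SPs $1,2,3$ and measure money in units of $\ell=1/2$. The arcs then have length one. Up to a common constant, $y_i=w_i-m_i$, where $m_i=2(p_i-c)$.

**Stage 4:** For $\{i,j,k\}=\{1,2,3\}$, put
$$\nu_i=\frac{1+2y_i-y_j-y_k}3,\qquad h_{ij}=\frac{1+y_i-y_j}2=\nu_i+\frac{\nu_k}2.$$

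**Lemma 4.** *The subscriptions are $n_i=\max\{0,\min\{1,\nu_i,h_{ij},h_{ik}\}\}$.*

*Proof.* Assume $y_1\ge y_2\ge y_3$. SP$_3$ wins EUs only on its own arc. An EU there at distance $u$ from arc 1 chooses SP$_3$ when $y_1-y_3<u<1-(y_2-y_3)$. Hence $n_3=\max(0,\nu_3)$.

If $\nu_3\le0$, the other two SPs divide the market according to (2). The formula follows because $h_{12}\le\min(\nu_1,h_{13})$ and $h_{21}\le\min(\nu_2,h_{23})$.

If $\nu_3>0$, SP$_1$ wins its own arc, a length $y_1-y_2$ of arc 2, and a length $y_1-y_3$ of arc 3. Thus $n_1=\nu_1$, and $n_2=\nu_2$ because the $\nu_i$ sum to one. Here all $\nu_i$ are positive, so $h_{ij}>\nu_i$ and the formula again holds. ∎

**Stage 3:** We first show that every SP has subscribers in a NE. An SP with subscribers has a positive margin. Indeed, a negative margin makes a loss, and a zero margin can be raised profitably by continuity.

Suppose $n_k=0$. Each rival $i$ then has $y_i<w_i$. If $n_i>0$, this follows from its positive margin. If $n_i=0$, then $n_j=1$, and Lemma 4 gives $y_i\le y_j-1<w_j-1\le0$.

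At margin zero, SP$_k$ would therefore have
$$3\nu_k>1+2w_k-w_i-w_j=3w_k\ge0,$$
and likewise $h_{ki},h_{kj}>0$. A small positive margin gives it positive revenue, a contradiction.

Thus $n_i=\nu_i>0$ near any NE, and the first order conditions are $m_i=\frac32n_i$. The average offer is then $\frac13-\frac12=-\frac16$. So
$$n_i=\tfrac13+y_i+\tfrac16=\tfrac12+w_i-\tfrac32n_i,$$
which gives $n_i=(1+2w_i)/5$.

Conversely, fix the rivals at these margins. By Lemma 4, a margin $m_i\ge0$ earns at most $m_i\max(0,\nu_i)$. This bound is maximized at the stated margin, where it is attained. This proves (1). In the original units, SP$_i$ earns revenue $\frac3{100}(1+2w_i)^2$.

**Stage 2:** Measure spectrum in units of $3/(10\sqrt s)$ and payoffs in units of $3/100$. Let $x_i$ and $q_i$ be the amounts acquired by and leased from MNO$_i$. Put $W=x_1+x_2$ and $\rho=\gamma/s<1$. Then
$$\pi_F=\Big(1+\frac{2(q_1+q_2)}W\Big)^2-3(q_1^2+q_2^2),$$
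$$\pi_{L_i}=\Big(1+\frac{2(x_i-q_i)}W\Big)^2+3q_i^2-3\rho x_i^2.$$

In the variables $r_i=q_i^2$, the payoff $\pi_F$ is an affine function plus positive multiples of $\sqrt{r_1}$, $\sqrt{r_2}$ and $\sqrt{r_1r_2}$. It is strictly concave, with infinite slope at $r_i=0$. Its maximizer is therefore unique and is characterized by the first order conditions
$$q_i=\min(x_i,\mu),\qquad\mu=\frac{2(1+2w_F)}{3W}.\tag{10}$$
This proves (2). By uniqueness and compactness, the maximizer is continuous in $(x_1,x_2)$, and so is $\mu$.

**Stage 1:**

**Part A: the only candidate.** Under full cooperation, (10) gives $x_1,x_2\le\mu=2/W$. Suppose $x_i<\mu$. If MNO$_i$ raises $x_i$ slightly, the MVNO still leases all of it. The MNO's payoff $1+3(1-\rho)x_i^2$ then increases. So an equilibrium requires $x_1=x_2=2/W$, that is, $x_1=x_2=1$.

**Part B: deviations.** Fix $x_2=1$. If $x_1<1$, everything is still leased and MNO$_1$ earns less.

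If $x_1>1$, then $W>2$. Put $E=3W^2-8$. The solution of (10) is $q_1=q_2=2W/E<1$. The gain of MNO$_1$ from the deviation is
$$\Big(3-\frac2W-\frac4E\Big)^2+\frac{12W^2}{E^2}-4-3\rho W(W-2).$$
Using $12W^2=4E+32$, the terms without $\rho$ equal
$$5-\frac{12}W+\frac4{W^2}-\frac{20-16/W}{E}+\frac{48}{E^2}
=(W-2)\Big[\frac{5W-2}{W^2}-\frac{4(15W^2+18W-16)}{WE^2}\Big].$$
The gain is therefore $W(W-2)\,[\Psi(1/W)-3\rho]$. No deviation is profitable exactly when $3\rho\ge\sup\Psi$. This proves (3).

**Part C: the constant.** Direct evaluation gives $\Psi(0.3)>0.277>3/11$, so $\sigma<11$.

For $u\le1/4$, we have $\Psi(u)\le5u^2-2u^3\le9/32<0.3$.

For $1/4\le u<1/2$, we have $4(15+18u-16u^2)\ge74$. Also $u(3-8u^2)^2<1.58$, the maximum being at $u^2=3/40$. Hence
$$\Psi(u)\le5u^2-2u^3-46u^5.$$
On $u>0$, this polynomial is maximized at the root $u_0$ of $10-6u-230u^3$, and $u_0<0.33$. Its value there is $3u_0^2-0.8u_0^3<0.298$. Thus $\sup\Psi<0.3$ and $\sigma>10$. ∎

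## Appendix C: Proof of Theorem 5

**(1)** Since $\mathbb E(X_i-X_j)^2=\ell_{ij}^2/3$, the vectors $\sqrt3(X_i-X_1)$ in $L^2$ have distances $\ell_{ij}$. They span a space of dimension at most $N-1$.

Conversely, let $Z$ be uniform on the unit sphere in $\mathbb R^3$, and put $X_i=\langle a_i,Z\rangle$. This equals $-\frac12|Z-a_i|^2$ up to a constant that can be included in $v^i$. By Archimedes' theorem, the projection of $Z$ on any unit vector is uniform on $[-1,1]$. So the population is consistent, with $\ell_{ij}=|a_i-a_j|$.

**(2)** The face-centered cubic lattice with minimum distance $1$ has $\sqrt2$ points per unit volume. By averaging over translations, some ball of diameter $K$ contains at least $\sqrt2\,\pi K^3/6=\pi K^3/\sqrt{18}$ of its points. Part (1) gives the lower bound.

For the upper bound, let $\mathcal P_R$ be the set of real, continuous, positive definite functions on $\mathbb R^3$ that vanish for $|x|\ge R$. A continuous function with compact support is positive definite exactly when its Fourier transform is nonnegative. Define
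$$T=\sup\Big\{\int f\ :\ f\in\mathcal P_1,\ f(0)=1\Big\}.$$
We have $T<\infty$ because $|f|\le f(0)$. Let $\chi$ be the indicator of the ball of radius $1/2$ about the origin, and let $\psi=(6/\pi)\,\chi*\chi$. Then $\psi\in\mathcal P_1$, $\psi(0)=1$ and $0\le\psi\le1$, so $T>0$. By scaling,
$$\int f\le TR^3f(0)\qquad\text{for all }f\in\mathcal P_R.\tag{11}$$

**Lemma 5.** *Consider a consistent population of $N$ SPs with $1\le\ell_{ij}\le K$ for $i\ne j$. If $f\in\mathcal P_R$ and $f(x)\le0$ for $|x|\ge1$, then*
$$N\int f\le T(K+R)^3f(0).$$

*Proof.* Let $\tau_r$ be the uniform probability measure on the sphere $|x|=r$, with $\tau_0$ the unit mass at the origin. By Archimedes' theorem, its Fourier transform at $\omega$ is $\operatorname{sinc}(r|\omega|)$.

The measure $\tau=\sum_{i,j}\tau_{\ell_{ij}}$ has mass $N^2$ and is supported in $|x|\le K$. By (4), its Fourier transform is nonnegative. Therefore $F=f*\tau$ belongs to $\mathcal P_{K+R}$, and $\int F=N^2\int f$.

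The terms with $i\ne j$ contribute nonpositive amounts to $F(0)$, so $F(0)\le Nf(0)$. Apply (11) to $F$ and divide by $N$. ∎

Scale a given population so that its smallest differentiation is $1$. Lemma 5 applies to every $f\in\mathcal P_1$. Taking the supremum over those with $f(0)=1$ gives $NT\le T(K+1)^3$. This proves (2).

**(3)** We use two published results.

- The solution of Turán's problem for the ball [20], [21] states that $T=\pi/6$.
- The Cohn–Elkies bound on center density in dimension three is $0.18616$ [19]. It is given by a continuous, integrable, positive definite function $g$ on $\mathbb R^3$ with $\int g>0$, with $g(x)\le0$ for $|x|\ge1$, and with $g(0)/(8\int g)\le0.18616$.

Put $f_R(x)=g(x)\psi(x/R)$. A product of positive definite functions is positive definite, so $f_R$ satisfies the hypotheses of Lemma 5. Moreover $f_R(0)=g(0)$, and $\int f_R\to\int g$ by dominated convergence.

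Let $K\to\infty$ in Lemma 5 with $R$ large and fixed, and then let $R\to\infty$. We obtain
$$\limsup_{K\to\infty}\frac{N^*(K)}{K^3}\le\frac\pi6\cdot8\cdot0.18616<0.78.\qquad∎$$
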